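\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Evaluation of straight-line programs on intervals: polynomial upper
and lower bounds on the overestimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Interval arithmetic can return enclosures that are exponentially too wide, as
it does for Clenshaw's recurrence. We study how much of this loss can be
removed by rewriting the program. Let $f$ be a polynomial with a known
Lipschitz bound $L\ge1$ on $[-1,1]^m$, given by a straight-line program whose
intervals on this cube have at most singly exponential magnitude. We construct
an equivalent program of polynomial size, using $+,-,\times,\min,\max$, that in
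exact interval arithmetic maps each sub-box of width $w$ to an interval of
width $O(mLw)$. We then prove unconditionally that a polynomial loss in $m$ can
be unavoidable. For an explicit polynomial computed with $O(m\log m)$
operations, every program that achieves width $m^{1/4-\epsilon}Lw$ has size at
least $\exp(m^{4\epsilon-o(1)})$, whatever unary and binary real operations it
uses.
\end{abstract}

\section{Introduction}

Clenshaw's recurrence~\cite{Cle} evaluates a Chebyshev series of degree $n$
with $O(n)$ operations of the form
\begin{equation}\label{eq:clenshaw}
 u_k=2xu_{k+1}-u_{k+2}+a_k .
\end{equation}
In interval arithmetic each operation forgets that its arguments depend on the
same $x$, and the resulting losses multiply.

\begin{example}
The polynomial $T_n$ is $n^2$-Lipschitz on $[-1,1]$. On a small interval around
$1/2$, the widths produced by~\eqref{eq:clenshaw} nevertheless grow at least
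like the Fibonacci numbers~\cite{LM}. If $n$ is a power of $2$, we can instead
iterate $u\mapsto2u^2-1$. With the interval square, this program returns the
exact range.
\end{example}

Ledoux and Moroz~\cite{LM} removed the exponential growth for all Chebyshev
series. They run the recurrence at the midpoint and bound the error separately.
Other remedies for this basis appear in~\cite{Has,AH}. The example raises a more
basic question. Can every program be rewritten, at polynomial cost, so that
plain interval arithmetic is accurate? Or can an evaluation at the midpoint
achieve something that no rewriting achieves?

A \emph{program} is a list of nodes, and its \emph{size} is their number. A node
is one of the $m$ inputs, a real constant, or a function
$\mathbb R^2\to\mathbb R$ applied to two earlier nodes. Intermediate results may
be reused freely. A \emph{ring program} uses only $+,-,\times$. To evaluate a
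program $\Pi$ on a box $B$, we give the inputs the sides of $B$. Each operation
then receives the smallest closed interval containing its values on the
intervals of its arguments. There is no rounding. The interval of the last node
is $\Pi(B)$.

All boxes lie in the cube $[-1,1]^m$, and $\wid B$ is the length of the longest
side. Lipschitz constants refer to the maximum norm on this cube. Thus the
Lipschitz constant of $f$ is the least $L$ such that
$\wid f(B)\le L\wid B$ for all $B$. We ask for which factors $K$ a short program
can guarantee $\wid\Pi(B)\le KL\wid B$. Our first result says that exponential
factors can be removed in great generality.

\begin{theorem}\label{thm:upper}
Let $\Pi$ be a program of size $s$ computing a function $f$, and let $L>0$ be a
given Lipschitz bound for $f$. Let $1\le k\le m$ and $p\ge1$ be integers, and put
$M=(2k+1)^{\lceil m/k\rceil}$. Using the operations of $\Pi$ and
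$+,-,\times,\min,\max$, one can construct the following programs $\Pi'$.
\begin{enumerate}
\item[(a)] A program of size $M(sp)^{O(1)}$ that computes $f$ on the cube within
$2^{-p}L$, with $\wid\Pi'(B)\le144kL\wid B+2^{1-p}L$ for all $B$.
\item[(b)] Assume that $\Pi$ is a ring program, that all its intervals on the
whole cube lie in $[-2^b,2^b]$, and that $L\ge2^{-b}$, where $b\ge1$. Then there
is a program of size $M(sb)^{O(1)}$ that computes $f$ exactly on the cube, with
$\wid\Pi'(B)\le144kL\wid B$ for all $B$.
\end{enumerate}
\end{theorem}

For $k=m$ the size is polynomial and $K=144m$, regardless of the depth of $\Pi$.
Our second and main result says that a polynomial dependence on $m$ is
necessary.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For every large $m$ of
the form $6\cdot2^\nu$ there is an explicit polynomial $f_m$, computed by a ring
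program of size $O(m\log m)$, with $|f_m|\le1$ and Lipschitz constant
$L=O(\log^3m)$ on the cube. Let $K\ge1$, and let $\Pi$ be a program with
arbitrary binary operations that computes $f_m$ within $1/4$ on the cube. If
\[
 \wid\Pi(B)\le KL\wid B+\tfrac14\qquad\text{for all }B,
\]
then $\Pi$ has size at least $c\exp\bigl(cm/(K^4\log^{17}m)\bigr)$.
\end{theorem}

So programs of polynomial size need $K\ge m^{1/4-o(1)}$. The same holds with
outward rounding or real ball arithmetic, since these only enlarge the
intervals. In contrast, evaluating $f_m$ at the midpoint and adding the Lipschitz
bound gives width $O(\log^3m)\wid B$ with $O(m\log m)$ operations. Midpoint
methods of the kind used in~\cite{LM} are therefore provably stronger than
rewriting. The exponents $1/4$ and $1$ do not match, and we leave the optimal
exponent open.

Computing the range of a polynomial is NP-hard~\cite{Gag}. This does not bear on
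Theorem~\ref{thm:lower}, whose enclosure problem is easy. Accurate interval
approximations by neural networks are constructed in~\cite{BMV,WAPJ}, at a size
exponential in $m$. The closest lower bounds that we know are those of Ikenmeyer
et al.~\cite{IKL} for hazard-free circuits, the Boolean analogue of interval
programs. They follow from monotone circuit lower bounds~\cite{Raz}, which also
exist for real gates~\cite{Pud,HC}. That reduction uses inputs that are
completely unknown, that is, boxes of full width. On such boxes the condition
above is trivial to meet for large $K$. We have to work with boxes whose sides
are all polynomially small. We know of no earlier lower bound on $K$ for programs
of polynomial size that grows with $m$.

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. It combines shifted
grids~\cite{Cha}, the removal of bad shifts by medians~\cite{LSYZ}, and interval
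slopes~\cite{KN}. Section~\ref{sec:stab} contains the main tool: a small change
to an arbitrary enclosure makes it insensitive to sparse changes of the input,
however large they are. Section~\ref{sec:lower} applies this tool node by node,
as in the approximation method~\cite{Raz}, and proves Theorem~\ref{thm:lower}.

\section{Evaluation of straight-line programs on intervals}\label{sec:upper}

\subsection{Rounding to a grid}

Interval arithmetic is exact on points. We therefore try to send the whole box
to one grid point, using continuous operations only. Put $\mu=1/(6k+3)$, and
consider the function \textsc{Round} of Algorithm~\ref{alg:eval}, where
$a\in\{0,\dots,2k\}$ is a shift.

\begin{lemma}\label{lem:round}
Let $I\subseteq[-1,1]$ be an interval of width at most $\mu2^{-j}$. For all
shifts $a$ but at most one, the interval evaluation of
$\textsc{Round}(I,j,a)$ is a single point of $[-1,1]$, within $2^{-j}$ of every
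point of $I$.
\end{lemma}
\begin{proof}
The initial interval of $y$ has width at most $\mu$. Since $2\mu<1/(2k+1)$, it
meets $\mathbb Z+[0,\mu]$ for at most one shift. For the other shifts it lies in
$(N+\mu,N+1)$, where $N$ is an integer with $0\le N\le2^{j+1}$. By induction on
the loop, the interval of $d$ is then a single point, the binary digit of $N$ of
weight $2^i$. The result is $2^{-j}N-1$, and $|N-2^j(x+1)|<1$ for $x\in I$.\qed
\end{proof}

Split the variables into $\lceil m/k\rceil$ groups of at most $k$ variables. A
vector $\mathbf a$ of shifts, one for each group, defines a rounded point
$c^{\mathbf a}$. The \emph{iterated median} of a family $(E_{\mathbf a})$ is the
result of taking the median over the last shift, then over the previous one, and
so on. We compute medians with sorting networks. These use only $\min$ and
$\max$, so on intervals they act separately on the lower and upper endpoints.

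Let $\wid B\le\mu2^{-j}$. Call a shift \emph{valid} for a group if
Lemma~\ref{lem:round} gives a point for each of its variables. At least $k+1$ of
the $2k+1$ shifts are valid. Induction on the groups gives the following.

\begin{corollary}\label{cor:median}
If an interval contains $E_{\mathbf a}(B)$ for all vectors $\mathbf a$ of valid
shifts, then it contains the interval of the iterated median.
\end{corollary}

\begin{algorithm}
\caption{The rewritten program (all loops are unrolled)}\label{alg:eval}
\begin{algorithmic}
\Function{Round}{$x,j,a$}
 \State $y\gets2^j(x+1)+a/(2k+1)$;\quad $c\gets0$
 \For{$i$ in $j+1,j,\dots,0$}
  \State $d\gets\min(1,\max(0,\mu^{-1}(y-2^i)))$
  \State $y\gets y-2^id$;\quad $c\gets c+2^id$
 \EndFor
 \State \Return $\min(1,2^{-j}c-1)$
\EndFunction
\Function{Evaluate}{$x_1,\dots,x_m$}
 \State $H_0\gets\Pi(0,\dots,0)$
 \For{$j$ in $1,\dots,p$}
  \For{each vector of shifts $\mathbf a$}
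   \State $c^{\mathbf a}\gets$ \textsc{Round} applied to each $x_i$, with $j$
   and the shift of its group
   \State $E_{\mathbf a}\gets\Pi(c^{\mathbf a})$
  \EndFor
  \State $G_j\gets$ iterated median of the $E_{\mathbf a}$
  \State $H_j\gets\med(H_{j-1}-3L2^{-j},\ G_j,\ H_{j-1}+3L2^{-j})$
 \EndFor
 \State \Return $H_p$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Combining the scales}

\begin{proof}[of Theorem~\ref{thm:upper}]
(a) Algorithm~\ref{alg:eval} has the stated size. Fix $x\in B$ and write
$w=\wid B$. If $w\le\mu2^{-j}$, Corollary~\ref{cor:median} shows that $G_j(B)$
lies within $L2^{-j}$ of $f(x)$. By induction $H_{j-1}(B)$ lies within
$2L2^{-j}$ of $f(x)$, since $|H_0-f(x)|\le L$. The three intervals that define
$H_j$ are thus in increasing order, and $H_j(B)=G_j(B)$. This settles the case
$w\le\mu2^{-p}$, which includes points.

Otherwise let $j<p$ be the largest index with $w\le\mu2^{-j}$, or $j=0$ if there
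is none. Each later step $i$ moves the endpoints by at most $3L2^{-i}$. Hence
$H_p(B)$ lies within $4L2^{-j}$ of $f(x)$. Since $w>\mu2^{-j-1}$, its width is at
most $16Lw/\mu\le144kLw$.

(b) Compute a slope vector $S_u(x,c)$ for every node $u$ of $\Pi$. It is a unit
vector for an input and zero for a constant, and
\[
 S_{u\pm v}=S_u\pm S_v,\qquad S_{uv}=S_u\,v(x)+u(c)\,S_v .
\]
Let $S_1,\dots,S_m$ be the components of the slope of the last node. Then
\begin{equation}\label{eq:slope}
 f(x)=f(c)+\sum_iS_i(x,c)(x_i-c_i)
\end{equation}
identically, and $S_i(c,c)=\partial_if(c)$. At the last scale $j=p$, let
$E_{\mathbf a}$ be the right side of~\eqref{eq:slope} with $c=c^{\mathbf a}$.

Write $|I|$ for the largest absolute value in an interval $I$, and recall that
$\wid(IJ)\le|I|\wid J+|J|\wid I$. Let $c$ be a point of the cube. Induction on
the nodes bounds the widths of their intervals by $2^{O(sb)}\wid B$ and the
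magnitudes of their slopes by $2^{O(sb)}$. A further induction gives
$\wid S_i(B,c)\le\Lambda\wid B$ for all $B$, with $\Lambda=2^{O(sb)}$.

Now suppose $w\le\mu2^{-p}$ and $\mathbf a$ is valid. Applying the last bound to
the smallest box containing $B$ and $c$ gives
$|S_i(B,c)|\le|\partial_if(c)|+2\Lambda2^{-p}$. As $\|\nabla f(c)\|_1\le L$,
\[
 \wid E_{\mathbf a}(B)\le(L+3m\Lambda2^{-p})\,w\le2Lw
\]
for a suitable $p=O(sb)$. The interval $E_{\mathbf a}(B)$ contains $f(x)$, so
$G_p(B)$ lies within $2Lw\le L2^{-p}$ of $f(x)$. As before $H_p(B)=G_p(B)$. For
$w=0$ this shows that the program computes $f$. The argument for $w>\mu2^{-p}$ is
unchanged.\qed
\end{proof}

\section{Stabilization of enclosures}\label{sec:stab}

In Section~\ref{sec:lower}, points will be encoded by strings
$z\in\{0,1\}^N$, and small boxes by \emph{patterns} $y\in\{0,1,*\}^N$. We identify
a pattern with the set of strings obtained by filling in its stars.

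Fix $0<\eta\le1/2$. Under the reference law $P$, the string $Z$ is uniform, and
the pattern $Y$ is obtained by replacing each bit of $Z$ independently by a star
with probability $\eta$. A \emph{coupling} is any law $Q$ of $(Y,Z)$ such that
$Z\in Y$. Under either law, let $S$ be an independent uniform subset of
$\{1,\dots,N\}$, and define
\[
 W_i=Z_i\quad(i\in S),\qquad W_i=Y_i\quad(i\notin S).
\]
Thus $Z\in W\subseteq Y$.

We write $D(U)$ for the relative entropy of the law of $U$ under $Q$ with respect
to its law under $P$, using natural logarithms. We write $D(U\mid V)$ for the
conditional relative entropy, averaged under $Q$. We use the chain rule, data
processing and Pinsker's inequality~\cite{CT}. We also use the bounds
\[
 \sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le\sum_jq_j\log\frac{q_j}{p_j}
 \le\sum_j\frac{(q_j-p_j)^2}{p_j}
\]
for probability vectors, and the following consequence of convexity:
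\begin{equation}\label{eq:mono}
 D(U\mid V)\le D(U\mid V,V')
 \quad\text{if, under $P$, $U$ and $V'$ are independent given $V$.}
\end{equation}

\subsection{Two entropy inequalities}

The first lemma bounds the entropy of a coupling by that of its marginals,
independently of $N$. It is a discrete relative of Conforti's entropic transport
inequality~\cite{Con}. Its role here is similar to that of the removal lemma of
Friedgut and Regev~\cite{FR}.

\begin{lemma}\label{lem:bridge}
For every coupling there is a coupling with the same marginals such that
\[
 D(Y,Z)\le\frac{16}\eta\bigl(D(Y)+D(Z)\bigr).
\]
\end{lemma}
\begin{proof}
Choose $Q$ that minimizes $D(Y,Z)$ for the given marginals, and put $q=Q/P$. If
$z,z'\in y\cap y'$, then
\[
 q(y,z)\,q(y',z')=q(y,z')\,q(y',z).
\]
Indeed, otherwise we could move a small mass from the two pairs with the larger
product to the other two. This would keep the marginals and lower $D(Y,Z)$.

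Given $W$, the law $P$ is a product measure on
$\{y:y\supseteq W\}\times\{z:z\in W\}$, and $q$ has rank at most one on this set.
Hence $Y$ and $Z$ are independent given $W$ under both laws. It follows that
\begin{align}
 D(Y,Z)&=D(Y,W,Z)=D(Y,W)+D(Z,W)-D(W)\notag\\
 &\le D(Y)+D(Z)+D(W\mid Y)+D(W\mid Z).\label{eq:markov}
\end{align}

We bound the last two terms one coordinate at a time, as in the tensorization of
strong data processing inequalities~\cite{AG}. Given $Y$, the symbol $W_i$
reveals a missing bit with probability $1/2$. By~\eqref{eq:mono},
\[
 D(W_i\mid Y,W_{<i})\le D(W_i\mid Y,Z_{<i})=\tfrac12D(Z_i\mid Y,Z_{<i}).
\]
Summing over $i$ gives $D(W\mid Y)\le\frac12D(Z\mid Y)$.

Given $Z$, a star of $Y$ survives in $W$ with probability $1/2$. Let $d(a\|\eta)$
be the relative entropy between Bernoulli laws. The function
$\varphi(a)=\frac12d(a\|\eta)-d(\frac a2\|\frac\eta2)$ satisfies
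$\varphi(\eta)=\varphi'(\eta)=0$ and
\[
 \varphi''(a)=\frac1{2(1-a)(2-a)}\ge\frac14 .
\]
Therefore $\varphi(a)\ge(a-\eta)^2/8\ge\eta(1-\eta)\,d(a\|\eta)/8
\ge\eta\,d(a\|\eta)/16$. This yields
\[
 D(W_i\mid Z,W_{<i})\le D(W_i\mid Z,Y_{<i})
 \le\Bigl(\frac12-\frac\eta{16}\Bigr)D(Y_i\mid Z,Y_{<i}).
\]
So $D(W\mid Z)\le(\frac12-\frac\eta{16})D(Y\mid Z)$. Both $D(Z\mid Y)$ and
$D(Y\mid Z)$ are at most $D(Y,Z)$. Substituting in~\eqref{eq:markov} proves the
lemma.\qed
\end{proof}

The second lemma says that a sparse set of bits is nearly uniform, even when $W$
is known everywhere else. A subscript $-I$ denotes the coordinates outside $I$.

\begin{lemma}\label{lem:uniform}
Let $Q$ be any coupling, and put $\Sigma=D(Z\mid Y)+D(Y\mid Z)$. Let $I$ be an
independent random set of coordinates with $\Pr[i\in I]\le\rho$ for all $i$. Then
\[
 \mathbb E_I\,D(Z_I\mid W_{-I})\le19\rho\Sigma/\eta .
\]
\end{lemma}
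\begin{proof}
First let $N=1$. Put $a_z=Q(Y=*,Z=z)$, $b_z=Q(Z=z)$ and $a=(a_0+a_1)/2$. Then
\[
 D(Y\mid Z)\ge\sum_z\bigl(\sqrt{a_z}-\sqrt{\eta b_z}\bigr)^2,\qquad
 D(Z\mid Y)\ge\sum_z\bigl(\sqrt{a_z}-\sqrt a\bigr)^2 .
\]
By Cauchy--Schwarz, $\eta(\sqrt{b_0}-\sqrt{b_1})^2\le4\Sigma$. Hence
$D(Z)\le(b_0-b_1)^2\le8\Sigma/\eta$, and $D(Y,Z)\le9\Sigma/\eta$.

For general $N$, apply this to coordinate $i$ conditionally on $W_{-i}$. With
data processing, we get
\begin{equation}\label{eq:letter}
 D(W_i\mid W_{-i})\le\frac9\eta
 \bigl(D(Z_i\mid Y_i,W_{-i})+D(Y_i\mid Z_i,W_{-i})\bigr).
\end{equation}
Order the coordinates by independent uniform times in $[0,1]$, and let $S_t$ be
the set of coordinates with time less than $t$. The chain rule gives
\[
 D(Z\mid Y)=\int_0^1\sum_i\mathbb E\,D(Z_i\mid Y,Z_{S_t\setminus\{i\}})\,dt .
\]
By~\eqref{eq:mono}, the integrand is nondecreasing. At $t=1/2$ it is at least
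$\sum_iD(Z_i\mid Y_i,W_{-i})$, because $S_{1/2}$ has the law of $S$. So this sum
is at most $2D(Z\mid Y)$. The same argument applies with $Y$ and $Z$ exchanged
and $S$ complemented. Then~\eqref{eq:letter} gives
\[
 \sum_iD(W_i\mid W_{-i})\le18\Sigma/\eta .
\]

For a fixed set $I$, the chain rule and~\eqref{eq:mono} give
\begin{align*}
 D(Z_I\mid W_{-I})&\le D(W_I\mid W_{-I})+D(Z_I\mid W)\\
 &\le\sum_{i\in I}\bigl(D(W_i\mid W_{-i})+D(Z_i\mid W,Z_{<i})\bigr).
\end{align*}
The average over $I$ is at most $\rho(18\Sigma/\eta+D(Z\mid W))$. Finally,
$D(Z\mid W)\le D(Z\mid W,Y)\le D(Z,W\mid Y)=D(Z\mid Y)\le\Sigma$.\qed
\end{proof}

\subsection{The stabilization lemma}

A \emph{move} on a set $I$ is a map $\tau$ that applies a fixed permutation of
$\{0,1\}^I$ to $z_I$ and leaves $z_{-I}$ unchanged. A random move is
\emph{$\rho$-sparse} if $\Pr[i\in I]\le\rho$ for every $i$.

In the next lemma, $g(y)$ should be read as the lower bound that a node computes
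on the box $y$. Then $h(z)$ is the best lower bound over all boxes containing
$z$, after a few of them have been weakened.

\begin{lemma}\label{lem:stab}
Let $\tau$ be a $\rho$-sparse random move, let $0<\varepsilon<1$, and put
\[
 \delta=\exp\bigl(-\varepsilon^2\eta^2/(4000\rho)\bigr).
\]
For every function $g$ from patterns to $[-\infty,\infty]$ there is $g'\le g$ with
$P(g'(Y)\ne g(Y))\le\delta$, such that $h(z)=\max_{y\ni z}g'(y)$ satisfies
\[
 \Pr_\tau[h(\tau z)<h(z)]\le\varepsilon
\]
for all but a fraction $\delta$ of the strings $z$.
\end{lemma}
\begin{proof}
We may assume that $g$ is finite. Otherwise, map $[-\infty,\infty]$ increasingly
onto $[-1,1]$, and at the end replace $g'$ by $\max(g',-1)$.

Consider the linear program that maximizes $\mathbb E_\pi\,g(Y)$ over couplings
$\pi$ such that $Z$ is uniform and $\pi(Y=y)\le P(Y=y)/\delta$ for all $y$. It is
feasible, since $P$ qualifies. Let $\pi$ be optimal. Duality gives numbers $h(z)$
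and $\ell(y)\ge0$ with
\[
 h(z)\ge g(y)-\ell(y)\qquad\text{whenever }z\in y.
\]
By complementary slackness, equality holds on the support of $\pi$, and
$\ell(y)>0$ implies $\pi(Y=y)=P(Y=y)/\delta$. Put $g'=g-\ell$. Then
$P(g'\ne g)\le\delta$. Every $z$ occurs in the support of $\pi$, so
$h(z)=\max_{y\ni z}g'(y)$.

Suppose that the set $\mathcal Z$ of strings violating the conclusion has measure
greater than $\delta$. Condition $\pi$ on $Z\in\mathcal Z$. The marginals of $Z$
and $Y$ now have densities at most $\delta^{-1}$ and $\delta^{-2}$ with respect
to $P$. Lemma~\ref{lem:bridge} gives a coupling $Q$ with these marginals and
\begin{equation}\label{eq:sigma}
 \Sigma\le2D(Y,Z)\le96\log(1/\delta)/\eta .
\end{equation}
The expectation of $h(Z)-g'(Y)$ depends only on the marginals, so it is zero under
$Q$. This difference is nonnegative, hence $g'(Y)=h(Z)$ on the support of $Q$.

The common value is a function of $Y$ and also a function of $Z$. Conditioning on
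it therefore changes neither the law of $Z$ given $Y$ nor that of $Y$ given $Z$.
By averaging, we can condition $Q$ on one value $\lambda$ and keep the bound on
$\Sigma$ in~\eqref{eq:sigma}. From now on, $Z\in\mathcal Z$ and
$g'(Y)=h(Z)=\lambda$ under $Q$.

Fix a move $\tau$ on a set $I$. By Pinsker's inequality, the law of
$(Z_I,W_{-I})$ is within total variation
$e_I=\sqrt{D(Z_I\mid W_{-I})/2}$ of a law in which $Z_I$ is uniform and
independent of $W_{-I}$. The latter law is invariant under $\tau$. So, with
probability at least $1-2e_I$, the pair $((\tau Z)_I,W_{-I})$ lies in the support
of the law of $(Z_I,W_{-I})$.

In that event there is an outcome $(y',w',z')$ of positive probability with
$z'_I=(\tau Z)_I$ and $w'_{-I}=W_{-I}$. We claim that $\tau Z\in y'$. On $I$ this
follows from $z'\in y'$. Outside $I$ it follows from $Z\in W$ and
$w'\subseteq y'$. Hence $h(\tau Z)\ge g'(y')=\lambda=h(Z)$.

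Averaging over $\tau$ and using Lemma~\ref{lem:uniform}, we obtain
\[
 \Pr[h(\tau Z)<h(Z)]\le2\,\mathbb E\,e_I\le\sqrt{38\rho\Sigma/\eta}
 \le\sqrt{3648\rho\log(1/\delta)}\,/\eta<\varepsilon .
\]
This contradicts $Z\in\mathcal Z$.\qed
\end{proof}

\section{Application to sign certification}\label{sec:lower}

A subdivision solver discards a box when the enclosure has constant sign. We
show that this test alone can require very long programs. The polynomial encodes
Tseitin's parity principle~\cite{Tse}, with each bit replaced by the choice of a
complex square root. Moving the violated parity constraint along paths is an idea
that we take from G\"o\"os and Pitassi~\cite{GP}.

\subsection{The polynomial}

Let $n=2^\nu$ be large. The de Bruijn graph has vertex set $V=\{0,1\}^\nu$ and
edge set $E=\{0,1\}^{\nu+1}$, each edge going from its prefix to its suffix. The
sets $\mathrm{out}(v)$ and $\mathrm{in}(v)$ of edges leaving and entering a vertex
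have two elements each. The $m=6n$ inputs are the real and imaginary parts of
complex numbers $\alpha_v$, for $v\in V$, and $\beta_e$, for $e\in E$.

Let $\sigma(t)=C\int_0^t(1-u^2/4)^{30\nu}du$, where $C=O(\nu)$ is chosen so that
$\sigma(2)=1$. For $0\le t\le3/2$ we have
\begin{equation}\label{eq:sig}
 \sigma(t)\le Ct,\qquad\sigma'(t)=O(\nu)\,(1-\sigma(t)),\qquad
 1-\sigma(1/2)=O(\nu/n^2).
\end{equation}
The second estimate holds because the integrand changes by a bounded factor on
$[t,t+1/(4\nu)]$. The third holds because $(15/16)^{30}<1/4$. As $\sigma$ is odd,
$\Psi(\omega)=\sigma(|\omega|)\,\omega/|\omega|$ is a polynomial in $\omega$ and
$\bar\omega$. Define
\begin{gather*}
 \gamma_e=\Psi(\beta_e),\qquad
 \Gamma_v=\prod_{e\in\mathrm{out}(v)}\gamma_e\prod_{e\in\mathrm{in}(v)}\bar\gamma_e,
 \qquad\omega_v=\frac{\alpha_v+\bar\alpha_v\Gamma_v}2,\\
 \Phi_v=|\Gamma_v|^2\,\Psi(\omega_v),\qquad
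 f_m=\operatorname{Re}\prod_{v\in V}\Phi_v .
\end{gather*}
This is a ring program of size $O(n\nu)$. On the cube, $|\gamma_e|\le1$,
$|\omega_v|\le\sqrt2$ and $|\Phi_v|\le1$.

A \emph{test point} is an input with $|\beta_e|=1$ for all $e$ and
\[
 \alpha_v^2=\prod_{e\in\mathrm{out}(v)}\beta_e\prod_{e\in\mathrm{in}(v)}\bar\beta_e
 \qquad\text{for all }v.
\]
Its \emph{sign} is $\prod_v\alpha_v\in\{-1,1\}$.

\begin{lemma}\label{lem:poly}
For large $n$, the value of $f_m$ at a test point is within $0.01$ of its sign.
The Lipschitz constant of $f_m$ on the cube is $O(\nu^3)$.
\end{lemma}
\begin{proof}
At a test point $\Gamma_v=\sigma(1)^4\alpha_v^2$. So $\Phi_v=\kappa\alpha_v$ with
$\sigma(1/2)^9\le\kappa\le1$, and the first claim follows from~\eqref{eq:sig}.

Let a dot denote the derivative along a direction of maximum norm at most $1$.
The derivatives $\dot\gamma_e$ and $\dot\omega_v$ are $O(\nu)$, and
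$\dot\Phi_v=O(\nu^2)$. Put
\[
 d_v=1-|\Phi_v|,\qquad\theta_e=\operatorname{Im}(\bar\gamma_e\dot\gamma_e),\qquad
 \Theta_v=\frac12\sum_{e\in\mathrm{out}(v)}\theta_e
 -\frac12\sum_{e\in\mathrm{in}(v)}\theta_e .
\]
We claim that
\begin{equation}\label{eq:local}
 \dot\Phi_v=\mathrm i\,\Theta_v\Phi_v+O(\nu^3d_v).
\end{equation}
This is clear if $d_v\ge1/2$, so assume $d_v<1/2$. The numbers $|\Psi(\omega_v)|$,
$|\Gamma_v|$ and $|\gamma_e|$, for $e$ incident to $v$, are at least $1-d_v$.
By~\eqref{eq:sig}, $1/|\omega_v|=O(\nu)$. Also by~\eqref{eq:sig}, the derivative of
$|\Gamma_v|$ is $O(\nu d_v)$ and that of $|\Phi_v|$ is $O(\nu^2d_v)$.

For the argument of $\Phi_v$, write locally
$\Gamma_v=|\Gamma_v|e^{2\mathrm i\phi}$. The derivative of $\arg\gamma_e$ is
$\theta_e/|\gamma_e|^2$, so $\dot\phi=\Theta_v+O(\nu d_v)$. The number
$\omega'=e^{-\mathrm i\phi}\omega_v$ has derivative $O(\nu)$, and
\[
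 \operatorname{Im}\omega'=\tfrac12(1-|\Gamma_v|)\operatorname{Im}(e^{-\mathrm i\phi}\alpha_v).
\]
This imaginary part is $O(d_v)$ and has derivative $O(\nu d_v)$. Since
$1/|\omega'|=O(\nu)$, the derivative of $\arg\omega'$ is $O(\nu^3d_v)$. As
$\arg\Phi_v=\phi+\arg\omega'$, this proves~\eqref{eq:local}.

We have $\sum_v\Theta_v=0$. The product rule thus gives
\[
 |\dot f_m|\le O(\nu^3)\sum_vd_v\prod_{u\ne v}(1-d_u).
\]
The sum is at most $1$, being the probability that exactly one of $n$ independent
events occurs.\qed
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:sign}
There is a constant $c>0$ such that the following holds for large $n$ and
$0<r\le1$. Suppose that $\Pi(B)\subset(0,\infty)$ for every box of width at most
$r$ containing a positive test point, and $\Pi(B)\subset(-\infty,0)$ for every box
of width at most $r$ containing a negative one. Then $\Pi$ has size at least
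$\frac1{32}\exp(cr^4n/\nu^5)$.
\end{theorem}

\begin{proof}
\emph{Encoding.} Choose an even integer $q$ with $151\nu/r\le q\le153\nu/r$. Put
$t=q^2\nu$ and $\eta=q^{-2}$. A string $z$ has one block of $t$ bits for each edge.
If block $e$ contains $j$ ones, let $\xi_e=\exp(2\pi\mathrm ij/q)$. Define the
positive test point $x^+(z)$ by
\[
 \beta_e=\xi_e^2,\qquad
 \alpha_v=\prod_{e\in\mathrm{out}(v)}\xi_e\prod_{e\in\mathrm{in}(v)}\bar\xi_e .
\]
Fix a vertex $v_0$. Negating $\alpha_{v_0}$ gives a negative test point $x^-(z)$.

For a pattern $y$, let $B^\pm(y)$ be the smallest box containing the points
$x^\pm(z)$ with $z\in y$. Call $y$ \emph{narrow} if each block has at most $6\nu$
stars. In that case $\wid B^\pm(y)\le48\pi\nu/q\le r$. Under $P$, a block has $\nu$
stars on average, and more than $6\nu$ with probability at most
$(e/6)^{6\nu}\le n^{-6}$. So $Y$ is narrow with probability at least $1-2n^{-5}$.

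\smallskip\noindent\emph{Moves.} Let $p_j$ be the probability that a uniform block
has $j$ ones modulo $q$. Fourier inversion gives
\[
 \sum_j|p_j-1/q|\le\sum_{l=1}^{q-1}|\cos(\pi l/q)|^t
 \le2\sum_{l\ge1}e^{-4l^2\nu}\le n^{-2}.
\]
Match as many blocks of residue $j$ as possible with blocks of residue $j+q/2$.
This defines an involution of $\{0,1\}^t$ that fixes a fraction at most $n^{-2}$ of
the blocks, and negates $\xi_e$ on all the others. Call $z$ \emph{regular} if none
of its blocks is fixed. All but a fraction $2/n$ of the strings are regular.

We add sets of edges or vertices modulo $2$. For $U\subseteq E$, let $\partial U$
be the set of vertices of odd degree in $U$, and let $\tau_U$ apply the involution
to the blocks in $U$. Then $\tau_U\tau_{U'}=\tau_{U+U'}$. If $z$ is regular and
$\partial U=\{v_0\}+\{v\}$, then
\begin{equation}\label{eq:defect}
 x^+(z)\text{ and }x^-(\tau_Uz)\text{ differ only in }\alpha_v .
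\end{equation}

Reading the word $vu$ through a window of length $\nu+1$ gives a walk of $\nu$
edges from $v$ to $u$. Let $R(v,u)$ be the sum of these edges, and put
$R(v,u,v')=R(v,u)+R(v',u)$. Its boundary is $\{v\}+\{v'\}$. For independent uniform
$v,u,v'$, each step of either walk is a uniform edge. Hence
$\tau=\tau_{R(v,u,v')}$ is $\rho$-sparse with $\rho=\nu/n$.

We use Lemma~\ref{lem:stab} for this move, with $\varepsilon=2^{-13}$. It gives
$\log(1/\delta)\ge cr^4n/\nu^5$. Assume for a contradiction that $\Pi$ has size
$s\le1/(32\delta)$.

\smallskip\noindent\emph{Stabilizing the nodes.} Let $I_g^\pm(y)$ be the interval of
node $g$ on the box $B^\pm(y)$. For each sign, we define larger intervals
$\widetilde I_g^\pm(y)$ in the order of the nodes. Start from $\mathbb R$ if the
interval of an argument of $g$ has been enlarged at $y$, and from $I_g^\pm(y)$
otherwise. Then apply Lemma~\ref{lem:stab} to the lower endpoint and to the
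negative of the upper endpoint. The patterns at which any interval is enlarged have
probability at most $2s\delta$. Put
\[
 J_g^\pm(z)=\bigcap_{y\ni z}\widetilde I_g^\pm(y).
\]
This interval contains the exact value of $g$ at $x^\pm(z)$.

Call $z$ \emph{good} for a sign if the following three conditions hold.
\begin{enumerate}
\item[(i)] It is regular.
\item[(ii)] It belongs to a narrow pattern at which no interval is enlarged.
\item[(iii)] For every node $g$, the inclusion
$J_g^\pm(\tau_{R(v,u,v')}z)\subseteq J_g^\pm(z)$ fails for at most $2^{-12}n^3$
triples $(v,u,v')$.
\end{enumerate}
For each sign, the fraction of strings that are not good is at most
$2/n+2n^{-5}+4s\delta\le1/4$.

Say that $g$ \emph{separates} $(z,z')$ if $J_g^+(z)\cap J_g^-(z')=\emptyset$. If an
operation separates a pair, then so does one of its arguments. Indeed, there are
$y\ni z$ and $y'\ni z'$ such that $\widetilde I_g^+(y)$ and $\widetilde I_g^-(y')$
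are disjoint. Neither interval is $\mathbb R$, so the arguments were not enlarged
at these patterns. If the two intervals of each argument had a common point, the
value of the operation at these points would lie in $I_g^+(y)\cap I_g^-(y')$,
which is empty. Hence some argument has disjoint intervals at $y$ and $y'$, and it
separates $(z,z')$.

\smallskip\noindent\emph{States.} A \emph{state} is a tuple $(z,U,v,u)$ with
$u,v\in V$ and $\partial U=\{v_0\}+\{v\}$. Its pair is $(z,z')$, where
$z'=\tau_Uz$, and a node separates the state if it separates this pair. For a
uniform state, both $z$ and $z'$ are uniform. So in at least half of the states,
$z$ is good for $+$ and $z'$ is good for $-$. We call these states good.

We partition all the states into classes of size $n$ in three ways. Writing
$R=R(v,u,v')$, the classes of $(z,U,v,u)$ are
\begin{align*}
 \text{type }0:&\quad\{(z,U,v,u'):u'\in V\},&&\text{with $z$ and $z'$ fixed},\\
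 \text{type }+:&\quad\{(\tau_Rz,U+R,v',u):v'\in V\},&&\text{with $z'$ fixed},\\
 \text{type }-:&\quad\{(z,U+R,v',u):v'\in V\},&&\text{with $z$ fixed}.
\end{align*}
These are partitions because $R(v,u,v')+R(v',u,v'')=R(v,u,v'')$.

Start from the good states. Whenever a class has fewer than $n/8$ remaining states,
delete them. Each class is emptied at most once, so fewer than $3/8$ of all states
are deleted. We are left with a nonempty set $\mathcal G$ of good states. Every
class that meets $\mathcal G$ has at least $n/8$ states in it.

\smallskip\noindent\emph{Descent to an input.} A \emph{fan} for a node $g$ is a subset
of $\mathcal G$ that lies in one class of type $+$ or $-$, and all of whose states
are separated by $g$. Its states have distinct vertices $v$. By~(ii) and the
hypothesis, the last node separates every good state. So it has a fan of size at
least $n/8$.

We claim that a node with a fan of size at least $n/32$ also has one of size at
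least $n/16$. Suppose that the given fan has type $-$, so that its states share the
string $z$. Changing $u$ within classes of type $0$ gives at least $n^2/256$ states
of $\mathcal G$ with distinct pairs $(v,u)$. They all have the same $z$ and are all
separated by $g$.

By~(iii), for one of these pairs $(v,u)$ the inclusion
$J_g^+(\tau_{R(v,u,v')}z)\subseteq J_g^+(z)$ fails for at most
$2^{-12}n^3/(n^2/256)=n/16$ vertices $v'$. The class of type $+$ of this state has
at least $n/8$ states in $\mathcal G$. Those for which the inclusion holds are still
separated, since $z'$ is unchanged. They form a fan of size at least $n/16$. If the
given fan has type $+$, exchange the roles of $z$ and $z'$. This proves the claim.

An operation with a fan of size at least $n/16$ has an argument with a fan of size
at least $n/32$. Descending from the last node, we therefore reach an input or a
constant with a fan of size at least $n/32$. A node can separate a pair only if its
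exact values at $x^+(z)$ and $x^-(z')$ differ. By~\eqref{eq:defect}, a fan for an
input or a constant thus has at most one state. This is a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:poly}, $0.99\le L=O(\nu^3)$. Take $r=1/(4KL)$, and let $B$ be a
box of width at most $r$ containing a test point. The interval $\Pi(B)$ has width
at most $1/2$ and contains a number within $0.26$ of the sign of that point. So it
has that sign throughout, and Theorem~\ref{thm:sign} applies. Finally,
$r^4n/\nu^5=\Omega\bigl(m/(K^4\log^{17}m)\bigr)$.\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} Ahlswede, R., G\'acs, P.: Spreading of sets in product spaces and
hypercontraction of the Markov operator. Ann. Probab. 4 (1976)
\bibitem{AH} Aurentz, J.L., Hashemi, B.: The Laurent--Horner method for validated
evaluation of Chebyshev expansions. arXiv:2409.14952
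\bibitem{BMV} Baader, M., Mirman, M., Vechev, M.: Universal approximation with
certified networks. In: ICLR (2020)
\bibitem{Cha} Chan, T.M.: Approximate nearest neighbor queries revisited. Discrete
Comput. Geom. 20 (1998)
\bibitem{Cle} Clenshaw, C.W.: A note on the summation of Chebyshev series. Math.
Tables Aids Comput. 9 (1955)
\bibitem{Con} Conforti, G.: A second order equation for Schr\"odinger bridges with
applications to the hot gas experiment and entropic transportation cost. Probab.
Theory Related Fields 174 (2019)
\bibitem{CT} Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn.
Wiley (2006)
\bibitem{FR} Friedgut, E., Regev, O.: Kneser graphs are like Swiss cheese. Discrete
Analysis (2018)
\bibitem{Gag} Gaganov, A.A.: Computational complexity of the range of the
polynomial in several variables. Cybernetics 21 (1985)
\bibitem{GP} G\"o\"os, M., Pitassi, T.: Communication lower bounds via critical
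block sensitivity. SIAM J. Comput. 47 (2018)
\bibitem{HC} Haken, A., Cook, S.A.: An exponential lower bound for the size of
monotone real circuits. J. Comput. System Sci. 58 (1999)
\bibitem{Has} Hashemi, B.: Enclosing Chebyshev expansions in linear time. ACM
Trans. Math. Software 45 (2019)
\bibitem{IKL} Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A.,
Sreenivasaiah, K.: On the complexity of hazard-free circuits. J. ACM 66 (2019)
\bibitem{KN} Krawczyk, R., Neumaier, A.: Interval slopes for rational functions and
associated centered forms. SIAM J. Numer. Anal. 22 (1985)
\bibitem{LM} Ledoux, V., Moroz, G.: Evaluation of Chebyshev polynomials on
intervals and application to root finding. arXiv:1912.05843 (2019)
\bibitem{LSYZ} Lu, J., Shen, Z., Yang, H., Zhang, S.: Deep network approximation
for smooth functions. SIAM J. Math. Anal. 53 (2021)
\bibitem{Pud} Pudl\'ak, P.: Lower bounds for resolution and cutting plane proofs
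and monotone computations. J. Symbolic Logic 62 (1997)
\bibitem{Raz} Razborov, A.A.: Lower bounds on the monotone complexity of some
Boolean functions. Dokl. Akad. Nauk SSSR 281 (1985)
\bibitem{Tse} Tseitin, G.S.: On the complexity of derivation in propositional
calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II
(1968)
\bibitem{WAPJ} Wang, Z., Albarghouthi, A., Prakriya, G., Jha, S.: Interval
universal approximation for neural networks. Proc. ACM Program. Lang. 6, POPL
(2022)
\end{thebibliography}

\end{document}
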